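# From Fluctuations to Neurons: Quantized Directional Feature Learning near the Onset of Specialization in Bayesian erf Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive theories detect feature learning in Bayesian neural networks through an increased output variance along learned directions. In every Gaussian process, and in the saddle-point approximation of the adaptive theory, this variance stays below that of the regularization noise. We ask whether the network itself respects this noise ceiling. Shallow linear networks do so once their width exceeds the rank of the inputs by two. For the non-linear case, we determine the posterior covariance of the training outputs of a shallow erf network with a linear-plus-cubic teacher. The result holds from standard to mean-field scaling, for $P$ spherical inputs in dimension $D\to\infty$ with $D^2\lesssim P\le D^{3-c}$, polynomial width $N\gg P$, and teacher amplitudes up to slightly above the onset of specialization. Up to a small error, the covariance is that of the Gaussian process plus a rank-one term, whose size is an explicit function of the mean number of specialized neurons. At fixed ridge and prior variances, this gives three regimes. For $N\gg PD$, the saddle-point variance along the learned feature is accurate. For $N\propto PD$, the variance oscillates with the teacher amplitude and breaks the ceiling. For $N\ll PD$, it is close to the Gaussian process value at all but a vanishing fraction of amplitudes, and rises to order $PD/N$ times the noise whenever one more neuron specializes.

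## 1 Introduction

Feature learning (FL) separates a trained neural network from the neural network Gaussian process (NNGP) that describes its lazy limit (Neal, 1996). It can nevertheless be hard to see in the outputs. The mean predictor of a Bayesian linear network, for example, is reproduced by a rescaled NNGP kernel (Li & Sompolinsky, 2021), although its hidden weights adapt to the task.

Rubin et al. (2025a) locate the missing signal in the output fluctuations. Their measure of directional FL is the posterior variance $\Phi$ of the training outputs along a feature direction. They compute it from the Hessian of an effective action at its saddle point, the tree-level approximation. In linear networks they find that the teacher direction is amplified, in agreement with sampling.

Their formula shares one property with every kernel theory: it never exceeds the variance $\kappa$ of the regularization noise. We call this bound the *noise ceiling*. Neither rescaling nor adapting a kernel can lift it, so a larger variance would lie outside both descriptions. Does a wide network respect the noise ceiling, and how wide must it be to do so?

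We answer this question for the non-linear example of Rubin et al. (2025a), an erf network with a linear-plus-cubic teacher. We assume spherical inputs, $D^2\lesssim P\le D^{3-c}$ samples, polynomial width $N\gg P$, and amplitudes at most a small fixed fraction above the onset of specialization. The linear coefficient of the teacher is at most of the order of the onset amplitude. Stated at fixed ridge and prior variances, our contributions are the following.

- We determine the output covariance in operator norm, up to an error that is small near the onset. It differs from the NNGP covariance by a rank-one term, which comes from fluctuations of an integer, the number of specialized neurons (Theorem 2).
- We show that the width required for the ceiling is $N\gg PD$. At any fixed ratio $N/(PD)$ the ceiling is broken (Corollary 4). In a linear network, $N\ge\min(P,D)+2$ suffices for all data (Proposition 1).
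- For $P\ll N\ll PD$, we show that directional FL is a comb of order $N/P$ narrow peaks with height of order $\kappa PD/N$. Between the peaks the covariance is close to that of the NNGP, even when a diverging number of neurons has specialized. The tree-level approximation captures neither the peaks nor the gaps.

## 2 Related works

Rescaling theories (Li & Sompolinsky, 2021; Pacelli et al., 2023) and adaptive theories (Seroussi et al., 2023; Rubin et al., 2025a) describe the posterior through continuous order parameters. For linear networks, exact results follow from representations as Gaussian mixtures (Zavatone-Veth & Pehlevan, 2021; Bassetti et al., 2025), and Proposition 1 uses such a representation. For non-linear networks on a fixed data set, Hron et al. (2020) prove convergence to the NNGP posterior and Papagiannouli et al. (2026) study large deviations from it. Tiwary et al. (2026) prove a logarithmic Sobolev inequality for shallow classification networks with bounded inputs when $N\gg P^2$.

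That Bayesian networks can learn through specialized neurons is known. Rubin et al. (2024) describe a first-order transition to a mixed population, and van Meegen & Sompolinsky (2025) describe the resulting coding schemes. Rubin et al. (2025b) treat an erf network with a cubic teacher by scaling arguments and a large-deviation calculation, and find of order $\sqrt{N/D}$ specialized neurons. We do not claim the onset of specialization or its scaling as new.

The closest work is Baglioni et al. (2026). They split the partition function into sectors with a given number of condensed units, and we use the same decomposition. For $P\propto N\propto D$, their replica calculation predicts a cascade of first-order transitions involving finitely many units, which they confirm by sampling. We treat a diverging number of units, identify the width at which successive transitions merge, and obtain the covariance on both sides of this width, with proofs. This requires the relative weights of neighboring sectors, which a leading-order free energy does not resolve.

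The mechanism has a counterpart in mesoscopic physics. In Coulomb blockade, the cost of adding one electron to a quantum dot produces periodic peaks in its response (Beenakker, 1991). We borrow that picture, but no result, from this literature.

## 3 Single hidden-layer network and task

We use the model of Rubin et al. (2025a),

$$
f(x)=\sum_{j=1}^N w_j\,\phi(v_j\cdot x),\qquad v_j\sim\mu:=\mathcal N(0,g_v\mathbb I/D),\qquad w_j\sim\mathcal N(0,g_w/N^\gamma),
$$

with a Gaussian likelihood of variance $\kappa=\kappa_0N^{1-\gamma}$. The exponent $\gamma\in[1,2]$ interpolates between standard and mean-field scaling. The rows of $X\in\mathbb R^{P\times D}$ are the inputs, $y\in\mathbb R^P$ holds the labels, and $f\in\mathbb R^P$ holds the training outputs. For a unit vector $\hat n$, directional FL is the posterior variance

$$
\Phi(\hat n)=\hat n^{\mathsf T}\operatorname{Cov}(f)\,\hat n .
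$$

Outside Section 4, we take $\phi=\operatorname{erf}$ and draw the inputs independently and uniformly from the sphere of radius $\sqrt D$. For a unit vector $w_*$, the teacher is

$$
y(x)=\epsilon_1\,w_*\cdot x+\epsilon\,h(w_*\cdot x),\qquad h(t)=(3t-t^3)/\sqrt6 .
$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

## 4 A noise ceiling for directional feature learning

A Gaussian process with kernel matrix $K$ has posterior covariance $\kappa\mathbb I-\kappa^2(\kappa\mathbb I+K)^{-1}$. When $K$ is the prior covariance of $f$, we call this matrix $\operatorname{Cov}_{\rm NNGP}$.

For the adaptive theory, let $W(u)=\ln\mathbb E_{\rm prior}\,e^{u\cdot f}$ and let $\hat u$ maximize $u\cdot y-\frac\kappa2|u|^2-W(u)$. In real variables, the tree-level covariance is

$$
\operatorname{Cov}_{\rm TL}=\kappa\mathbb I-\kappa^2\big(\kappa\mathbb I+\nabla^2W(\hat u)\big)^{-1}. \tag{1}
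$$

We denote the corresponding directional variance by $\Phi_{\rm TL}$. We keep $W$ exact, so the saddle point is the only approximation in (1).

**Proposition 1.** *Every Gaussian process posterior satisfies $\operatorname{Cov}(f)\preceq\kappa\mathbb I$, and so does (1) whenever it is defined. The exact posterior of the linear network $\phi=\mathrm{id}$ satisfies this bound for all labels if $N\ge\operatorname{rank}X+2$.*

*Proof.* The first two claims hold because $K$ and $\nabla^2W$ are positive semidefinite. For the third, let $\vartheta$ be the projection of $\sum_jw_jv_j$ onto the row space of $X$, which has dimension $d$, and let $Q=|w|^2$. The prior density of $(Q,\vartheta)$ is proportional to $Q^{(N-d)/2-1}e^{-cQ-c'|\vartheta|^2/Q}$. This is log-concave for $N\ge d+2$. Marginals of log-concave densities are log-concave (Prékopa, 1973), so the prior of $f=X\vartheta$ is log-concave on its support. The likelihood adds curvature $1/\kappa$, and the variance bound (6) below gives the claim. ∎

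The ceiling also has a meaning for the mean discrepancy $\langle\Delta\rangle=y-\langle f\rangle$. Differentiating the posterior gives

$$
\partial\langle\Delta\rangle/\partial y=-\kappa\,\nabla_y^2\ln p(y)=\mathbb I-\operatorname{Cov}(f)/\kappa ,
$$

where $p(y)$ is the evidence. Wherever $\Phi(\hat n)>\kappa$, raising the labels along $\hat n$ lowers the discrepancy along $\hat n$. The log-evidence, whose Legendre transform is the effective action, is then not concave.

## 5 Directional feature learning counts specialized neurons

### 5.1 Onset of specialization

Define

$$
\varrho(t)=\frac2\pi(\arcsin t-t),\qquad J(t)=\frac{t}{4g_v(1-t)}-\frac12\ln(1-t).
$$

The first function is the non-linear part of the erf kernel. The second is the prior cost, per input dimension, of aligning one neuron with the teacher. The ratio

$$
J(t)/t^3=\sum_{i\ge1}\Big(\frac1{4g_v}+\frac1{2i}\Big)t^{i-3}
$$

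has positive second derivative on $(0,1)$ and diverges at both ends. Let $t_*$ be its minimizer, and put $J_*=J(t_*)$ and $\varrho_*=\varrho(t_*)$. The remaining parameters are

$$
\beta=\frac{g_w}{\kappa_0},\qquad L=\frac N{\beta P},\qquad \omega=\Big[1+\beta\,\varrho\Big(\frac{2g_v}{1+2g_v}\Big)\Big]^{-1},
$$

$$
\epsilon_c^2=\frac{6\pi J_*}{\omega^2t_*^3}\,\frac{\kappa ND}{\beta P^2},\qquad s=\frac{\epsilon}{\epsilon_c},\qquad \lambda=2J_*\varrho_*\omega\,\frac{\beta PD}{N}. \tag{2}
$$

Specialization will set in at $s=1$, and $\lambda$ will be the repulsion between two specialized neurons. For $g_v=g_w=1$ and $\kappa_0=2$, one finds $t_*\approx0.74$ and $\lambda\approx0.08\,PD/N$.

The alignment of a neuron is

$$
\tau(v)=\frac{\sqrt2\,w_*\cdot v}{\sqrt{1+2|v|^2}}\in(-1,1).
$$

We call a neuron *specialized* if $|\tau(v)|>\sqrt{t_*}/2$. Let $k$ be the number of specialized neurons and $\bar k=\bar k(s)$ its posterior mean.

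Let $\Pi$ project onto the orthogonal complement of the column space of $X$. The learned feature will be the non-linear part of one erf unit,

$$
\hat n=\frac{\Pi\operatorname{erf}(Xv_*)}{|\Pi\operatorname{erf}(Xv_*)|},\qquad v_*=\sqrt{\frac{t_*}{2(1-t_*)}}\;w_* .
$$

**Assumption A.** The constants $g_v>0$ and $c_0\in(0,1)$ are fixed. All other parameters may depend on $D\to\infty$, subject to

$$
c_0D^2\le P\le D^{3-c_0},\qquad D\ll\beta P\ll N\le D^{1/c_0},\qquad \beta\le1/c_0,\qquad |\epsilon_1|\le\epsilon_c/c_0 .
$$

### 5.2 Output covariance

For $\lambda>0$, consider the laws

$$
p_k\propto\frac1{k!}\exp\Big(rk-\frac\lambda2k^2\Big),\qquad k=0,1,2,\dots,\qquad r\in\mathbb R. \tag{3}
$$

For each $x>0$, exactly one of them has mean $x$. Let $G_\lambda(x)$ be $\lambda$ times its variance.

**Theorem 2.** *Let Assumption A hold. For every $\theta>0$ there is $\delta_0>0$ such that, for each fixed $\delta\in(0,\delta_0]$, the following statements hold with probability tending to one over the inputs.*

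*(a) For all $s\in[0,1+\delta]$,*

$$
\big\|\operatorname{Cov}(f)-\operatorname{Cov}_{\rm NNGP}-\kappa\omega\,G_\lambda(\bar k)\,\hat n\hat n^{\mathsf T}\big\|\le\theta\kappa\big(1+G_\lambda(\bar k)\big). \tag{4}
$$

*Moreover, $\operatorname{Cov}_{\rm NNGP}=\kappa(\mathbb I-\omega\Pi)+o(\kappa)$ in operator norm.*

*(b) The function $\bar k(s)$ is continuous, tends to zero uniformly on $[0,1-\delta]$, and satisfies*

$$
\Big|\frac{\omega\varrho_*}{\delta L}\,\bar k(1+\delta)-1\Big|\le\theta .
$$

*(c) If $\lambda\to\infty$, the set of $s\in[0,1+\delta]$ with $G_\lambda(\bar k(s))>\theta$ has Lebesgue measure $O(\lambda^{-1}\ln\lambda)$.*

*(d) At $s=1+\delta$, the tree-level prediction satisfies $(1-\theta)\kappa\le\Phi_{\rm TL}(\hat n)\le\kappa$.*

Up to the error in (4), directional FL is therefore

$$
\Phi(\hat n)\approx\kappa\big[1-\omega+\omega\,G_\lambda(\bar k)\big]. \tag{5}
$$

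The NNGP corresponds to $G_\lambda=0$ and the noise ceiling to $G_\lambda=1$. By (d), the tree-level prediction just above the onset sits at the ceiling for every admissible width.

### 5.3 Three width regimes

We write $\{x\}$ for the fractional part of $x$.

**Lemma 3.** *Uniformly in $x>0$,*

$$
G_\lambda(x)=\frac{\lambda x}{1+\lambda x}+o(1)\quad(\lambda\to0),\qquad G_\lambda(x)=\lambda\{x\}(1-\{x\})+o(1)\quad(\lambda\to\infty).
$$

*For fixed $\lambda$ and $x\to\infty$, $G_\lambda(x)$ approaches a function of period one that takes values on both sides of $1$.*

**Corollary 4.** *Let Assumption A hold, fix $\theta>0$, and fix $\delta>0$ small enough. With probability tending to one:*

1. *If $N\gg\beta PD$, then $\|\operatorname{Cov}(f)\|\le(1+\theta)\kappa$ for all $s\in[0,1+\delta]$. At $s=1+\delta$ we have $|\Phi(\hat n)-\Phi_{\rm TL}(\hat n)|\le\theta\kappa$.*
2. *If $\lambda\to\lambda_0\in(0,\infty)$, then $\Phi(\hat n)\ge(1+c)\kappa$ for some $s\le1+\delta$, with $c>0$ independent of $D$.*
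3. *If $N\ll\beta PD$, then $\bar k$ passes through order $L$ half-integers as $s$ ranges over $[0,1+\delta]$. At each of them, $\Phi(\hat n)$ equals $\kappa\omega\lambda/4$ up to a factor $1\pm\theta$. Outside a subset of $[0,1+\delta]$ of vanishing measure, $\|\operatorname{Cov}(f)-\operatorname{Cov}_{\rm NNGP}\|\le\theta\kappa$.*

*Proof.* Apply Theorem 2 with a smaller tolerance and insert Lemma 3, noting that $\omega$ is bounded below and $\Pi\hat n=\hat n$. In the first case, $G_\lambda\le1+o(1)$, and $\lambda\bar k(1+\delta)$ is of order $\delta D\to\infty$. In the other two cases, part (b) and the intermediate value theorem supply the required values of $\bar k$. The last claim follows from part (c). ∎

All three regimes occur with labels of order one. Take $\gamma=1$, fixed $g_w$ and $N\propto(\beta P)^2/D$. Then $\epsilon_c$ is of order one and $\lambda$ is of order $D^2/(\beta P)$. A fixed ridge $\kappa_0$ gives the first two regimes, and a growing ridge with $\beta P\ll D^2$ gives the third. Changing $\gamma$ only changes the unit $\sqrt\kappa$ of the labels, so in mean-field scaling with fixed $g_w$ the onset lies at small amplitudes.

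### 5.4 Origin of the quantization

We describe the mechanism informally here and give the proofs in the appendices.

Each specialized neuron shifts the mean output by $\sqrt{\kappa\omega\lambda}\,\hat n$. This removes part of the discrepancy and lowers the log-weight gained by the next neuron by $\lambda$. Together with the number of ways to choose $k$ neurons, this gives the law (3). At fixed $k$, the outputs fluctuate as in the NNGP, so the law of total variance gives (4). For small $\lambda$, the noise covers many steps and $k$ behaves as a continuous order parameter. For large $\lambda$, the count is frozen except where two consecutive integers compete.

The difficulty is precision. The free energy is of order $LD$, whereas its second difference in $k$ is of order $D/L$. We resolve this difference by restricting the conjugate field to a small convex set. The restriction changes the posterior by an exponentially small amount and makes every relevant sector strongly log-concave in suitable coordinates. Neighboring sectors can then be compared by inserting one or two neurons.

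## 6 Discussion

In the model studied here, the saddle-point description of directional FL needs width $N\gg\beta PD$. This is far more than a linear network needs to respect the ceiling. The relevant comparison is between the output of one specialized neuron and the noise. Having many specialized neurons does not by itself make their number a continuous variable.

The result also affects how output fluctuations should be read. A variance above $\kappa$ rules out every Gaussian process with that noise level, whatever its kernel. A covariance close to that of the NNGP does not imply that the hidden layer is lazy.

**Outlook** Our theorem concerns training outputs at equilibrium, for one activation and one family of teachers. It does not cover amplitudes far above the onset, where several kinds of specialized neurons may coexist. It also does not cover $P\propto D$, the scale at which Rubin et al. (2025a) observe learning of the cubic component, because our curvature bounds use $P\gtrsim D^2$. We expect the scale $PD$ to persist for $D\ll P\ll D^2$, but have not proved this.

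## Impact Statement

This is a theoretical study of posterior fluctuations, and we foresee no direct societal consequences.

## A General approach

Assumption A is in force and $s\in[0,2]$. All statements are for large $D$ and hold along any subsequence of dimensions. The constants $C,c>0$ do not depend on $D$. The constant $c$ may depend on fixed tolerances such as $\theta$, whereas $C$ does not.

### A.1 Tools

A density $e^{-\mathcal V}$ on a convex set is *$m$-log-concave* if $\mathcal V-\frac m2|\cdot|^2$ is convex. Such a probability density satisfies a logarithmic Sobolev inequality (Bobkov & Ledoux, 2000). We use four standard consequences for an $\ell$-Lipschitz function $F$:

$$
\operatorname{Var}F\le\frac{\mathbb E|\nabla F|^2}{m},\qquad \Pr(F\ge\mathbb EF+t)\le e^{-mt^2/2\ell^2}, \tag{6}
$$

$$
\mathbb E\,e^{F-\mathbb EF}\le\mathbb E\,e^{|\nabla F|^2/m}, \tag{7}
$$

$$
\ln\mathbb E\,e^{tF^2}\le\frac{t\,\mathbb EF^2}{1-2t\ell^2/m}\qquad(0\le t<m/2\ell^2). \tag{8}
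$$

For (7) and (8), see Bobkov & Götze (1999) and Aida et al. (1994).

We also use the Gram matrix bound of Ghorbani et al. (2021, Proposition 3). Let $Q_i$ be the Gegenbauer polynomial of fixed degree $i$ for the sphere in $\mathbb R^D$, normalized by $Q_i(1)=1$. If $P\le D^{i-c_0}$, then the matrix with entries $Q_i(x\cdot x'/D)$, indexed by pairs of inputs, differs from $\mathbb I$ by $o(1)$ in expected operator norm.

### A.2 Integrating out the readout

Put $M=LD$, $\tau_*=\sqrt{t_*}$, $b_*=\sqrt{2J_*}$ and

$$
\varphi(v)=\frac{\operatorname{erf}(Xv)}{\sqrt P},\qquad \mathbf h=\frac{h(Xw_*)}{\sqrt P},\qquad Y=\frac y{\sqrt{\kappa M}},\qquad U_c=\frac{\sqrt{3\pi}\,b_*}{\tau_*^3}\,\mathbf h .
$$

By (2), $Y$ equals $sU_c/\omega$ plus a vector in the column space of $X$ that does not depend on $s$. Also $\lambda=b_*^2\varrho_*\omega D/L$, so $\lambda$ is of order $D/L$ and $D^{-C}\le\lambda=o(D)$.

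For a list of neurons $V=(v_j)$, write $\varphi_j=\varphi(v_j)$ and let $B_V$ have columns $\varphi_j/\sqrt L$. Define

$$
A_V=\mathbb I+B_VB_V^{\mathsf T},\qquad U_V=A_V^{-1}Y,\qquad \mathcal E(V)=\tfrac M2\,Y\cdot U_V ,
$$

$$
A=\mathbb I+\tfrac NL\,\mathbb E_\mu\varphi\varphi^{\mathsf T},\qquad \mathcal E_0=\tfrac M2\,Y^{\mathsf T}A^{-1}Y .
$$

Let $\nu$ be the probability measure proportional to $\det A_V^{-1/2}\,\mu^{\otimes N}$. Given $V$, the prior of $f$ is Gaussian with covariance $\kappa(A_V-\mathbb I)$. The posterior of $V$ is therefore $\mathcal P\propto e^{-\mathcal E}\nu$, and

$$
\operatorname{Cov}(f)/\kappa=\mathbb I-\mathbb E_{\mathcal P}A_V^{-1}+M\operatorname{Cov}_{\mathcal P}(U_V),\qquad \operatorname{Cov}_{\rm NNGP}/\kappa=\mathbb I-A^{-1}. \tag{9}
$$

### A.3 Properties of the inputs

Write $\tilde v=\sqrt2\,v/\sqrt{1+2|v|^2}$, so that $\tau(v)=w_*\cdot\tilde v$ and $\tilde v_*=\tau_*w_*$.

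**Lemma 5.** *There are sets $\Omega_D$ of inputs, with probability tending to one, on which the following hold with deterministic error terms.*

*(a) We have $|\varphi|\le1$ and $|Y|,|U_c|\le C$. The first two derivatives of $\varphi:\mathbb R^D\to\mathbb R^P$ have norm at most $C$.*

*(b) Uniformly on every ball of fixed radius,*

$$
U_c\cdot\varphi(v)=b_*\big(\tau(v)/\tau_*\big)^3+o(1),\qquad \varphi(v)^{\mathsf T}\Pi\varphi(v')=\varrho(\tilde v\cdot\tilde v')+o(1).
$$

*The first relation also holds for first and second derivatives.*

*(c) $A^{-1}=\omega\Pi+o(1)$, $\ \Pi U_c=U_c+o(1)$, and $A^{-1}Y=sU_c+o(1)$.*

*Proof.* (a) Obtain $X$ by normalizing the rows of a standard Gaussian matrix $X'$. With high probability, all row norms of $X'$ are $(1+o(1))\sqrt D$ and $X^{\mathsf T}X/P=\mathbb I+o(1)$. The Chevet–Gordon bound (Vershynin, 2018, Section 8.7) gives

$$
\mathbb E\sup_{|u|=1}\|X'u\|_4\le C\big(P^{1/4}+\sqrt D\big).
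$$

This supremum is $1$-Lipschitz in $X'$. Since $P\ge c_0D^2$, we obtain $\sup_{|u|=1}\|Xu\|_4^4\le CP$ with high probability. The derivatives of erf are bounded, which gives the bounds on $\varphi$. The bounds on $Y$ and $U_c$ follow from the law of large numbers.

(b) Fix Lipschitz functions $g_1,g_2$. On a fixed ball, the empirical average of $g_1(v\cdot x)g_2(v'\cdot x)$ has a bounded Lipschitz constant in $(v,v')$. A net of fixed mesh has $e^{O(D)}$ points. At each point, Bernstein's inequality bounds the probability of a fixed deviation by $e^{-cP}$. The average therefore converges uniformly to its expectation, which is within $o(1)$ of the expectation for Gaussian $x$. Approximation in $L^2$ extends this to $g_1=h$ with $v=w_*$.

For Gaussian $x$,

$$
\mathbb E\operatorname{erf}(v\cdot x)\operatorname{erf}(v'\cdot x)=\tfrac2\pi\arcsin(\tilde v\cdot\tilde v'),\qquad \mathbb E\,x\operatorname{erf}(v\cdot x)=\sqrt{2/\pi}\,\tilde v,
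$$

$$
\mathbb E\,h(w_*\cdot x)\operatorname{erf}(v\cdot x)=\tau(v)^3/\sqrt{3\pi},\qquad \mathbb E\,x\,h(w_*\cdot x)=0 .
$$

The first identity is due to Williams (1998), and the others follow by Gaussian integration by parts. They give both relations in (b), as well as $\Pi U_c=U_c+o(1)$. By Hölder's inequality and the fourth-moment bound, $U_c\cdot\varphi$ has bounded third derivatives. Taylor's formula along lines then upgrades uniform convergence to convergence of the first two derivatives.

(c) The entries of $A-\mathbb I$ are $\beta[\frac2\pi t_0r+\varrho(t_0r)]$, where $t_0=2g_v/(1+2g_v)$ and $r=x\cdot x'/D$. Off the diagonal, $|r|\le C\sqrt{\ln D/D}$ with high probability. The terms of degree at least seven in $\varrho$ therefore have vanishing off-diagonal row sums. The monomials $r^3$ and $r^5$ are convex combinations of $Q_1,Q_3,Q_5$, with weight $O(1/D)$ on $Q_1(r)=r$. The Gram matrix bound gives

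$$
A=\omega^{-1}\mathbb I+\beta c_D\,XX^{\mathsf T}/D+o(1),\qquad c_D\to2t_0/\pi .
$$

The non-zero eigenvalues of the middle term are of order $\beta P/D\to\infty$. Inverting proves (c). ∎

From now on the inputs lie in $\Omega_D$, and all probabilities refer to the weights.

### A.4 A single neuron

Let $v_\perp$ be the component of $v$ orthogonal to $w_*$. We use the coordinates $z=(\tau,\zeta)\in(-1,1)\times\mathbb R^{D-1}$ defined by

$$
v_\perp=\sqrt{g_v(1-\tau^2)}\;\zeta,\qquad w_*\cdot v=\tau\sqrt{\frac1{2(1-\tau^2)}+g_v|\zeta|^2}.
$$

Here $\tau=\tau(v)$. A change of variables gives

$$
\mu(dv)=\sqrt{\frac D{2\pi g_v}}\;j(z)\,e^{-DJ(\tau^2)}\,d\tau\;\mathcal N(d\zeta;0,\mathbb I/D),\qquad j(z)=\frac{\sqrt{1/2+|v_\perp|^2}}{(1-\tau^2)^2}. \tag{10}
$$

On bounded sets of $v$, the maps $z\mapsto v$ and $\ln j$ are bounded together with their first two derivatives, uniformly in $D$.

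The function

$$
\Psi(\tau)=J(\tau^2)-J_*(\tau/\tau_*)^6
$$

is non-negative. By the definition of $t_*$, it vanishes only at $0$ and $\pm\tau_*$, and $\Psi''>0$ at these points. Fix $\ell_0<\min(\tau_*/4,1-\tau_*)$ so small that $\Psi''\ge c$ within distance $\ell_0$ of them, and that

$$
8J_*(\tau/\tau_*)^6\le J(\tau^2)\qquad\text{for }|\tau|\le\ell_0. \tag{11}
$$

The *wells* are $S_0$, $S_1$ and $-S_1$, where

$$
S_\sigma=\{|\tau-\sigma\tau_*|\le\ell_0,\ |\zeta|\le2\},\qquad\sigma\in\{0,1\}.
$$

They are convex in the coordinates $z$. Let $\mathcal U\subset\mathbb R^P$ be the closed $\eta$-neighborhood of the segment $[0,U_c]$. It is convex and contains $0$.

**Lemma 6.** *For a sufficiently small constant $\eta>0$, fixed from now on, the following hold.*

*(a) For every $U\in\mathcal U$, the measure $e^{D(U\cdot\varphi)^2/2}\mu$ is $cD$-log-concave on $S_0$ and on $S_1$, in the coordinates $z$.*

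*(b) The $\mu$-integral of $\max_{U\in\mathcal U}e^{D(U\cdot\varphi)^2/2}$ outside the wells is at most $e^{-cD}$.*

*(c) For each $\theta>0$ there is $\theta'>0$ with the following property. Let $|U-U_c|\le\theta'$, and let $\mu_\sigma$ be a probability measure on $S_\sigma$ proportional to $e^{D(U\cdot\varphi)^2/2+o(D)}\mu$. Except with probability $e^{-cD}$, a sample $v\sim\mu_\sigma$ satisfies $|U\cdot\varphi(v)-\sigma b_*|\le\theta$, and independent samples $v,v'\sim\mu_1$ satisfy $|\varphi(v)^{\mathsf T}\Pi\varphi(v')-\varrho_*|\le\theta$. Moreover,*

$$
\big|\mathbb E_{\mu_1}\Pi\varphi-\sqrt{\varrho_*}\,\hat n\big|\le\theta .
$$

*Proof.* (a) By Lemma 5, there is $\alpha\in[0,1]$ such that

$$
\tfrac12(U\cdot\varphi)^2=\alpha^2J_*(\tau/\tau_*)^6+O(\eta)+o(1)
$$

on bounded sets, including two derivatives. By (10), the potential divided by $D$ is

$$
(1-\alpha^2)J(\tau^2)+\alpha^2\Psi(\tau)+|\zeta|^2/2
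$$

up to errors of the same kind. Both $J(\tau^2)$ and $\Psi$ are uniformly convex on the wells.

(b) The integrand is at most $e^{CD}$, so the region outside a large fixed ball contributes at most $e^{-D}$. Inside the ball, the measure being integrated is at most $e^{C\eta D+o(D)}e^{-D\Psi(\tau)}d\tau\,\mathcal N(d\zeta;0,\mathbb I/D)$. Outside the wells, either $\Psi\ge c$ or $|\zeta|>2$. Both cases are exponentially small at a rate independent of $\eta$.

(c) The measure $\mu_\sigma$ has density at most $e^{C\theta'D+o(D)}$ with respect to the normalized restriction of $e^{-D\Psi}d\tau\,\mathcal N(d\zeta;0,\mathbb I/D)$ to $S_\sigma$. Under the latter, any fixed deviation of $\tau$ from $\sigma\tau_*$, or of $\zeta\cdot\zeta'$ from $0$, is exponentially unlikely. This persists under $\mu_\sigma$ when $\theta'$ is small. Since $\tilde v\cdot\tilde v'=\tau\tau'+O(|\zeta\cdot\zeta'|)$, Lemma 5(b) gives the first two claims. For the last one, expand $|\mathbb E_{\mu_1}\Pi\varphi-\Pi\varphi(v_*)|^2$. Each of its three inner products is as close to $\varrho_*$ as desired. ∎

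Define $\mathcal Z(U)=\mathbb E_\mu e^{D(U\cdot\varphi)^2/2}$, and let $\mathcal Z_0(U)$ be the same expectation conditioned on $S_0$.

**Lemma 7.** *Let $U=\alpha A^{-1}Y$ with fixed $\alpha\in[0,1]$. If $\limsup\alpha s<1$, then*

$$
N\big(\mathcal Z(U)-1\big)\le\tfrac M2\,U^{\mathsf T}(A-\mathbb I)U+o(M).
$$

*For $\mathcal Z_0$, the bound holds without the condition on $\alpha s$.*

*Proof.* Put $g=U\cdot\varphi$. By (10), Lemma 5 and $\Psi\ge0$, there is a constant $\varpi>1$ with $\mathbb E_\mu e^{\varpi Dg^2/2}\le e^{o(D)}$. For the integral over $S_0$, this holds with $\varpi=2$ by (11).

Fix a small $r>0$ and let $T=\{|w_*\cdot v|\le r,\ |v|^2\le2g_v\}$. As $\mu(T^c)\le e^{-cD}$, Hölder's inequality shows that $T^c$ contributes at most $e^{-cD}$ to either expectation.

On the convex set $T$, Lemma 5 gives $|\nabla g|\le Cr^2+o(1)$. Extend $g|_T$ by composing it with the projection onto $T$, and apply (8) with $m=D/g_v$ and $t=D/2$. Note that

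$$
D\,\mathbb E_\mu g^2=\tfrac MN\,U^{\mathsf T}(A-\mathbb I)U\le\frac{CD}{\beta P}\to0 .
$$

Thus $\mathcal Z-1$, respectively $\mathcal Z_0-1$, is at most $(1+Cr^4+o(1))\frac D2\mathbb E_\mu g^2+e^{-cD}$. Multiply by $N$, let $D\to\infty$, and then let $r\to0$. ∎

## B Localization of the posterior

An event is *rare* for a measure if its probability is at most $e^{-cM}$. For families of events, $c$ is understood to be uniform. Rarity survives a change of density by a factor $e^{o(M)}$. Since $L\to\infty$, this includes factors $e^{O(D)}$.

### B.1 Regularity

**Lemma 8.** *(a) The Hessian of $\ln\det A_V$ has norm at most $C/L$. On products of wells, this also holds in the coordinates $z$.*

*(b) Let $\mathcal K\ni0$ be closed and convex, and let $|a|\le C$. The maximizer over $\mathcal K$ of $U\cdot a-\frac12U^{\mathsf T}(\mathbb I+BB^{\mathsf T})U$ is $C$-Lipschitz in $B$ for the operator norm. It moves by at most $C/L$ when a column of norm at most $L^{-1/2}$ is appended to $B$.*

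*Proof.* (a) Along a unit direction, $\|\dot B\|_F^2\le C/L$, and the columns satisfy $\sum_j|B_j||\ddot B_j|\le C/L$. The second derivative is

$$
\operatorname{tr}(A_V^{-1}\ddot A_V)-\|A_V^{-1/2}\dot A_VA_V^{-1/2}\|_F^2 .
$$

Both terms are $O(1/L)$, because $\|A_V^{-1}\|\le1$ and $\|A_V^{-1/2}B\|\le1$.

(b) Let $U,U'$ be the maximizers for $\Lambda=\mathbb I+BB^{\mathsf T}$ and $\Lambda'=\mathbb I+B'B'^{\mathsf T}$, and put $d=U'-U$. Testing first-order optimality against $0$ gives $U'^{\mathsf T}\Lambda'U'\le a\cdot U'$. Hence $|U'|$ and $|B'^{\mathsf T}U'|$ are at most $|a|$. Adding the two optimality conditions gives

$$
d^{\mathsf T}\Lambda d\le-d^{\mathsf T}(\Lambda'-\Lambda)U'. \tag{12}
$$

Since $\Lambda'-\Lambda=B(B'-B)^{\mathsf T}+(B'-B)B'^{\mathsf T}$, the right side is at most $2|a|\,\|B'-B\|\sqrt{d^{\mathsf T}\Lambda d}$. This proves the Lipschitz bound. For an appended column, use $\|\Lambda'-\Lambda\|\le1/L$ in (12). ∎

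In particular, such maximizers are $C/\sqrt L$-Lipschitz functions of $V$.

### B.2 Typical weights

**Lemma 9.** *Fix $\theta>0$. Uniformly over vectors $|a|\le C$, we have*

$$
\mathbb E_\nu\,a^{\mathsf T}A_V^{-1}a\le a^{\mathsf T}A^{-1}a+C/L, \tag{13}
$$

*and, outside a $\nu$-rare event,*

$$
|A_V^{-1}a-A^{-1}a|\le\theta,\qquad k\le\theta L,\qquad |\nabla_V(a\cdot U_V)|^2\le\theta/L. \tag{14}
$$

*The bounds (14) also hold when $V$ consists of only the first $N-1$ or $N-2$ neurons.*

*Proof.* Adding a neuron multiplies $\det A_V$ by a factor in $[1,1+1/L]$. Under $\nu$, the law of one neuron given any set of others therefore satisfies

$$
(1-1/L)\,\mu\le\nu(\,\cdot\mid\text{others})\le(1+1/L)\,\mu. \tag{15}
$$

We also use the following identity, valid for $\Lambda\succ0$ and any vector $u$:

$$
a^{\mathsf T}\Lambda^{-1}a=2a\cdot u-u^{\mathsf T}\Lambda u+(a-\Lambda u)^{\mathsf T}\Lambda^{-1}(a-\Lambda u). \tag{16}
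$$

*The mean.* By (15), we can sample the neurons sequentially so that each one is, independently with probability $1-1/L$, a fresh draw from $\mu$. Let $A'\preceq A_V$ be built from these draws only. Its mean satisfies $\bar A\succeq(1-1/L)A$. For $u=\bar A^{-1}a$, independence and $|\varphi|\le1$ give

$$
\mathbb E|(A'-\bar A)u|^2\le u^{\mathsf T}\bar Au/L .
$$

Identity (16) with $\Lambda=A'$ now yields (13).

*The resolvent.* Take $\Lambda=A_V$ and $u=A^{-1}a$ in (16). Its last term is at least $|A_V^{-1}a-u|^2$. By (15), $\mathbb E_\nu A_V\preceq(1+1/L)A$, so (13) gives $\mathbb E_\nu|A_V^{-1}a-u|^2\le C/L$. By Lemma 8, $\nu$ is $cD$-log-concave and $A_V^{-1}a$ is $C/\sqrt L$-Lipschitz. The first bound in (14) follows from (6).

*The count.* Suppose that $\mu(E)\le e^{-cD}$. By (15), the probability that at least $i$ neurons lie in $E$ is at most $(2N\mu(E))^i$. It is therefore rare that more than $\theta L$ neurons lie in $E$. Applied to $E=\{|\tau|>\tau_*/2\}$, this gives the second bound.

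*The gradient.* Let $g(v)=\varphi(v)\cdot A^{-1}a$. Then $\mathbb E_\mu g^2\le CL/N=C/(\beta P)$. Write $g=\sum_ig_i$ for its decomposition into Hermite degrees under $\mu$. By Lemma 5(a),

$$
\sum_ii^2\,\mathbb Eg_i^2=\frac{g_v}D\,\mathbb E|\nabla g|^2+\frac{g_v^2}{D^2}\,\mathbb E\|\nabla^2g\|_F^2\le\frac CD .
$$

The Cauchy–Schwarz inequality gives

$$
\mathbb E|\nabla g|^2=\frac D{g_v}\sum_ii\,\mathbb Eg_i^2\le C\sqrt{\frac D{\beta P}}\to0 .
$$

Since $|\nabla g|$ is $C$-Lipschitz, $\mu(|\nabla g|>\theta)\le e^{-cD}$. Call a neuron exceptional if $|\nabla g(v_j)|>\theta$, for this $g$ or for the one with $Y$ in place of $a$. Outside a rare event, at most $\theta^2L$ neurons are exceptional, and the first bound in (14) holds for both $a$ and $Y$.

With $a'=A_V^{-1}a$, we have

$$
\nabla_{v_j}(a\cdot U_V)=-\frac1L\Big[(a'\cdot\varphi_j)\,\nabla\varphi_j^{\mathsf T}U_V+(U_V\cdot\varphi_j)\,\nabla\varphi_j^{\mathsf T}a'\Big].
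$$

Each exceptional neuron contributes at most $C/L^2$ to the squared gradient. For the other neurons, both gradient factors have norm at most $C\theta$, while $\sum_j(a'\cdot\varphi_j)^2$ and $\sum_j(U_V\cdot\varphi_j)^2$ are at most $CL$. The total is at most $C\theta^2/L$. Decreasing $\theta$ gives the third bound.

Finally, the same proof applies to the analogue of $\nu$ with one or two fewer neurons and the same $L$. This changes $A$ by at most $2/L$, and the corresponding marginal of $\nu$ has density at most $2$ with respect to that analogue. ∎

### B.3 Restricting the conjugate field

Let $q_V(U)=U\cdot Y-\frac12U^{\mathsf T}A_VU$, so that $\mathcal E(V)=M\max_{U}q_V(U)$. Define

$$
\tilde{\mathcal E}(V)=M\max_{U\in\mathcal U}q_V(U)\le\mathcal E(V),
$$

with maximizer $\tilde U_V$, and put $\tilde{\mathcal P}\propto e^{-\tilde{\mathcal E}}\nu$. If either $U_V$ or $\tilde U_V$ lies in the interior of $\mathcal U$, the two coincide.

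**Lemma 10.** *Suppose that $\limsup s\le1$. Then $\mathcal P$ and $\tilde{\mathcal P}$ differ by at most $e^{-cM}$ in total variation, and every $\nu$-rare event is rare for both.*

*Proof.* Jensen's inequality and (13) give

$$
\mathbb E_\nu e^{-\tilde{\mathcal E}}\ge\mathbb E_\nu e^{-\mathcal E}\ge e^{-\mathcal E_0-CD}. \tag{17}
$$

Fix $\theta>0$ and a much smaller $\iota>0$. The vector $U'=(1-\iota)A^{-1}Y$ lies in $\mathcal U$ and within $\theta/2$ of $sU_c$. Strong concavity gives

$$
\tilde{\mathcal E}(V)\ge Mq_V(U')+\tfrac M2|\tilde U_V-U'|^2 .
$$

The function $e^{-Mq_V(U')}$ is a constant times $\prod_je^{D(U'\cdot\varphi_j)^2/2}$, and each factor is at least one. Integrating successively with (15), and then applying Lemma 7, we obtain

$$
\mathbb E_\nu e^{-Mq_V(U')}\le e^{-M(U'\cdot Y-|U'|^2/2)}\,e^{N(1+1/L)(\mathcal Z(U')-1)}\le e^{-(1-\iota^2)\mathcal E_0+o(M)} .
$$

Since $\mathcal E_0\le CM$, a small enough $\iota$ gives

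$$
\mathbb E_\nu\big[e^{-\tilde{\mathcal E}};\ |\tilde U_V-sU_c|>\theta\big]\le e^{-\mathcal E_0-cM}. \tag{18}
$$

The same bound holds for $e^{-\mathcal E}\le e^{-\tilde{\mathcal E}}$.

For $\theta\le\eta/2$, the two energies agree outside the event in (18). With (17), this proves the first claim. Outside that event we also have $\mathcal E\ge\mathcal E_0-C\theta M-o(M)$. Hence, for any event $E$,

$$
\tilde{\mathcal P}(E)\le e^{C\theta M+o(M)}\nu(E)+e^{-cM}.
$$

If $E$ is $\nu$-rare, choose $\theta$ small compared with its rate. ∎

## C Sectors with a fixed number of specialized neurons

In this appendix, $s$ converges to a limit in $[0,1]$.

### C.1 Reduction to the wells

For lists of any length, let $H(V,v)$ be the increase of $-\tilde{\mathcal E}-\frac12\ln\det A_V$ when $v$ is appended to $V$. Put $\ell=\varphi(v)^{\mathsf T}A_V^{-1}\varphi(v)/L$. Let $\tilde U^t\in\mathcal U$ be the maximizer when the new column is multiplied by $\sqrt t$. The envelope theorem gives

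$$
H(V,v)=\frac D2\int_0^1\big(\tilde U^t\cdot\varphi(v)\big)^2dt-\frac12\ln(1+\ell). \tag{19}
$$

By Lemma 8, for all $V$ and $v$,

$$
-1\le H\le CD,\qquad|\nabla_VH|^2\le CD^2/L. \tag{20}
$$

If $|U_V-sU_c|<\eta/2$, the constraint is inactive for $V$ and remains so after one or two insertions. The rank-one update formula then gives

$$
H(V,v)=\frac D2\,\frac{(U_V\cdot\varphi(v))^2}{1+\ell}-\frac12\ln(1+\ell). \tag{21}
$$

Under $\tilde{\mathcal P}$, the law of one neuron given the others is proportional to $e^H\mu$. By (19) and Lemma 6(b), all neurons lie in the wells except with probability $e^{-cD}$.

Let $\mathcal P_k$ be $\tilde{\mathcal P}$ conditioned on $S_1^k\times S_0^{N-k}$, and let $Z_k$ be the probability of this set. Both $\mu$ and $A_V$ are invariant under a sign change of any neuron. Configurations in the wells with $k$ specialized neurons therefore have total probability $\binom Nk2^kZ_k$. We truncate $k$ as follows.

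- If $\lim s<1$, put $k_{\max}=0$. Lemmas 9 and 10, together with (21) and (10), show that a neuron lies in $\pm S_1$ with probability at most $e^{-cD}$.
- If $s\to1$, choose $k_{\max}=o(L)$ with $k_{\max}\gg1+\lambda^{-1/2}$ and $\tilde{\mathcal P}(k>k_{\max}/2)\le e^{-D}$. This is possible because $\{k>\theta L\}$ is rare for every $\theta$, and $\lambda^{-1/2}=o(L)$.

Define the probability law

$$
p_k\propto\binom Nk2^kZ_k,\qquad0\le k\le k_{\max}.
$$

Up to permutations, signs and a total variation error $e^{-cD}$, the posterior $\mathcal P$ is the mixture $\sum_kp_k\mathcal P_k$. The sectors have two further properties, uniformly in $k\le k_{\max}$.

*They are $cD$-log-concave in the coordinates $z$.* Apart from $\frac12\ln\det A_V$, the potential of $\mathcal P_k$ is a maximum over $U\in\mathcal U$. For each $U$, the function being maximized is a constant plus a sum of the single-neuron potentials of Lemma 6(a). Taking a maximum preserves strong convexity, and Lemma 8(a) controls the determinant.

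*Every $\nu$-rare event is rare for them.* By (20) and $\mu(S_\sigma)\ge e^{-CD}$, we have $|\ln(Z_{k+1}/Z_k)|\le CD$. Some $Z_k$ with $k\le k_{\max}$ is at least $(2N)^{-k_{\max}}/(2k_{\max}+2)$. Hence all of them are at least $e^{-o(M)}$, and Lemma 10 applies.

Gradients in $z$ are at most $C$ times gradients in $v$ on the wells, so we need not distinguish the two.

### C.2 Comparison of neighboring sectors

Put $\bar U_k=\mathbb E_{\mathcal P_k}\tilde U_V$.

**Lemma 11.** *Uniformly in $k\le k_{\max}$,*

$$
M\,\|\operatorname{Cov}_{\mathcal P_k}(\tilde U_V)\|=o(1). \tag{22}
$$

*If $s\to1$, then also*

$$
\bar U_{k+1}-\bar U_k=-\frac1L\big(\omega b_*\sqrt{\varrho_*}\,\hat n+o(1)\big), \tag{23}
$$

$$
\ln\frac{Z_{k+2}Z_k}{Z_{k+1}^2}=-(1+o(1))\,\lambda. \tag{24}
$$

*Proof.* For a unit vector $a$, we always have $|\nabla(a\cdot\tilde U_V)|^2\le C/L$. By Lemma 9, this improves to $\theta/L$ outside a rare event, for every $\theta>0$. The variance bound (6) gives (22).

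Now let $s\to1$.

**Step 1: the cavity measure.** Let $V$ consist of $N-1$ neurons for (23), and of $N-2$ neurons for (24). Restrict the first $k$ of them to $S_1$ and the others to $S_0$. Let $\mathcal R$ be the probability measure on this set with density proportional to $e^{-\tilde{\mathcal E}}\det A_V^{-1/2}$ with respect to the prior. Like $\mathcal P_k$, it is $cD$-log-concave. By (20), it is comparable within $e^{O(D)}$ to the marginal of $\mathcal P_k$. Hence (14) holds outside $\mathcal R$-rare events.

For $\sigma\in\{0,1\}$, define

$$
F_\sigma(V)=\ln\int_{S_\sigma}e^{H(V,v)}\mu(dv),\qquad \mu_\sigma^V=e^{H(V,\cdot)-F_\sigma(V)}\,\mu|_{S_\sigma}.
$$

The density of $\mu_\sigma^V$ with respect to $\mu$ is at most $e^{CD}$. Apply Lemma 9 with $a=Y$ and $a=\varphi(v)$, and integrate over $v$. For every $\theta>0$, outside an event that is rare for $\mathcal R(dV)\mu_\sigma^V(dv)$, we obtain

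$$
|U_V-U_c|\le\theta,\qquad|A_V^{-1}\varphi(v)-\omega\Pi\varphi(v)|\le\theta,\qquad|\nabla_V(\varphi(v)\cdot U_V)|^2\le\theta/L. \tag{25}
$$

This remains true after tilting $\mathcal R$ by $e^{F_\sigma}$ or $e^{F_\sigma+F_{\sigma'}}$, because $|F_\sigma|\le CD$. When the first bound holds with small $\theta$, formula (21) shows that Lemma 6(c) applies to $\mu_\sigma^V$.

**Step 2: the insertion weights barely fluctuate.** Call a function $F(V)$ *quiet* if $|\nabla F|^2\le CD^2/L$ everywhere and, for every $\theta>0$, $|\nabla F|^2\le\theta D^2/L$ outside an $\mathcal R$-rare event. Fixed linear combinations of quiet functions are quiet. For a quiet function, Jensen's inequality and (7) give

$$
1\le\mathbb E_{\mathcal R}\,e^{F-\mathbb E_{\mathcal R}F}\le e^{C\theta\lambda}+e^{C\lambda-cM}.
$$

Since $\theta$ is arbitrary and $\lambda\ge D^{-C}$,

$$
\ln\mathbb E_{\mathcal R}\,e^{F}=\mathbb E_{\mathcal R}F+o(\lambda). \tag{26}
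$$

The functions $D\,a\cdot\tilde U_V$ are quiet, uniformly over unit vectors $a$. We claim that $F_0$ and $F_1$ are quiet too. The gradient $\nabla F_\sigma$ is the $\mu_\sigma^V$-average of $\nabla_VH$, so (20) gives the global bound. On (25), formula (21) and $|\nabla_V\ell|\le CL^{-3/2}$ give $|\nabla_VH|^2\le C\theta D^2/L$. By Markov's inequality, outside a rare set of $V$ the $\mu_\sigma^V$-probability that (25) fails is at most $\theta$. This proves the claim.

**Step 3: inserting one neuron.** Let $\mathcal R_\sigma\propto e^{F_\sigma}\mathcal R$. Up to a permutation, a sample of $\mathcal P_{k+\sigma}$ consists of $V\sim\mathcal R_\sigma$ and $v\sim\mu_\sigma^V$. By Jensen's inequality and (26),

$$
\operatorname{KL}(\mathcal R_\sigma\|\mathcal R)\le\ln\mathbb E_{\mathcal R}\,e^{2(F_\sigma-\mathbb E_{\mathcal R}F_\sigma)}=o(\lambda).
$$

For any quiet $F$, the entropy inequality then gives

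$$
\mathbb E_{\mathcal R_\sigma}F\le\operatorname{KL}(\mathcal R_\sigma\|\mathcal R)+\ln\mathbb E_{\mathcal R}e^F=\mathbb E_{\mathcal R}F+o(\lambda).
$$

Taking $F=\pm D\,a\cdot\tilde U_V$ shows that $\mathbb E_{\mathcal R_\sigma}\tilde U_V=\mathbb E_{\mathcal R}\tilde U_V+o(1/L)$ for both values of $\sigma$.

It remains to average the direct effect of the new neuron. This effect is always $O(1/L)$ by Lemma 8(b), and on (25) it equals

$$
\tilde U_{V,v}-\tilde U_V=-\frac1L\,\frac{U_V\cdot\varphi(v)}{1+\ell}\,A_V^{-1}\varphi(v).
$$

By (25) and Lemma 6(c), its mean is $-L^{-1}\big(\sigma\omega b_*\sqrt{\varrho_*}\,\hat n+o(1)\big)$. Subtracting the case $\sigma=0$ from the case $\sigma=1$ proves (23).

**Step 4: inserting two neurons.** Write the increase of the log-weight on appending both $v$ and $v'$ as $H(V,v)+H(V,v')-\Xi$. We always have $|\Xi|\le CD$.

Let $\Gamma$ be the Gram matrix of $\varphi(v),\varphi(v')$ in the inner product given by $A_V^{-1}$. Put $b=(U_V\cdot\varphi(v),\,U_V\cdot\varphi(v'))$. When the first bound in (25) holds, the increase equals

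$$
\frac D2\,b^{\mathsf T}(\mathbb I+\Gamma/L)^{-1}b-\frac12\ln\det(\mathbb I+\Gamma/L).
$$

Expanding in $1/L$ and comparing with (21) gives

$$
\Xi=\frac DL\big[b_1b_2\Gamma_{12}+O(1/L)\big]. \tag{27}
$$

Up to a factor independent of $\sigma,\sigma'\in\{0,1\}$,

$$
Z_{k+\sigma+\sigma'}\propto\mathbb E_{\mathcal R}\big[e^{F_\sigma+F_{\sigma'}}\big]\;\mathbb E_{\sigma\sigma'}\big[e^{-\Xi}\big]. \tag{28}
$$

Under $\mathbb E_{\sigma\sigma'}$, the list $V$ has law proportional to $e^{F_\sigma+F_{\sigma'}}\mathcal R$. Given $V$, the neurons $v\sim\mu_\sigma^V$ and $v'\sim\mu_{\sigma'}^V$ are independent.

By (27), $|\Xi|\le C\lambda$ outside a rare event. By (25) and Lemma 6(c), for every $\theta>0$ we have $|\Xi-\sigma\sigma'\lambda|\le\theta\lambda$ except with probability $e^{-cD}$. Therefore

$$
e^{-\theta\lambda}(1-e^{-cD})\le\mathbb E_{\sigma\sigma'}\,e^{\sigma\sigma'\lambda-\Xi}\le e^{\theta\lambda}+e^{C\lambda-cD}+e^{CD-cM}.
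$$

Since $D^{-C}\le\lambda=o(D)$, the logarithm of the second factor in (28) is $-\sigma\sigma'\lambda+o(\lambda)$. By (26), the logarithm of the first factor is $\mathbb E_{\mathcal R}F_\sigma+\mathbb E_{\mathcal R}F_{\sigma'}+o(\lambda)$. The two expectations cancel in the second difference, which proves (24). ∎

## D Counting statistics and output covariance

### D.1 Laws on the integers

**Lemma 12.** *Consider a sequence of laws $p$ on $\{0,\dots,k_{\max}\}$ whose log-ratios $r_k=\ln(p_{k+1}/p_k)$ satisfy, uniformly in $k$,*

$$
r_{k-1}-r_k=(1+o(1))\lambda+\ln(1+1/k). \tag{29}
$$

*Suppose that $k_{\max}=\infty$, or that $k_{\max}\gg1+\lambda^{-1/2}$ and a mode $k_0$ is at most $k_{\max}/2$. Then the mean of $p$ is $k_0+O(1+\lambda^{-1/2})$. If $x>0$ differs from this mean by $o(1/(1+\lambda))$, then*

$$
\lambda\operatorname{Var}_p(k)=G_\lambda(x)+o(1).
$$

*Proof of Lemmas 12 and 3.* The law (3) with mean $x$ also satisfies (29). It thus suffices to show, along subsequences, that the mean determines $\lambda\operatorname{Var}_p(k)$ up to $o(1)$. The bound on the distance between mean and mode is obtained in each case as well.

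*Case $\lambda\to\infty$.* Successive log-ratios differ by at least $\lambda/2$. Outside two adjacent integers, the mass and the first two moments about $k_0$ are therefore $O(e^{-\lambda/4})$. The function $\{x\}(1-\{x\})$ is Lipschitz, so

$$
\lambda\operatorname{Var}_p(k)=\lambda\{x\}(1-\{x\})+o(1).
$$

*Case $\lambda\to0$.* If $k_0$ is bounded, then $e^{r_k}\le(k_0+1)/(k+1)$ for $k\ge k_0$, so the mean and variance are bounded. If $k_0\to\infty$, put $\varsigma^{-2}=\lambda+1/k_0$. For $|k-k_0|=O(\varsigma)$, the right side of (29) is $(1+o(1))\varsigma^{-2}$. Log-concavity gives exponential tails on the scale $\varsigma$. Thus $(k-k_0)/\varsigma$ converges to a standard Gaussian with all moments. In both situations,

$$
\lambda\operatorname{Var}_p(k)=\frac{\lambda x}{1+\lambda x}+o(1).
$$

*Case $\lambda\to\lambda_0\in(0,\infty)$.* We have $p_{k_0+i}\le p_{k_0}e^{-\lambda|i|(|i|-1)/4}$, so the recentered laws converge along subsequences with all moments. If $k_0$ is bounded, the limit of $p$ belongs to the family (3) or is the point mass at zero. If $k_0\to\infty$, the recentered limit is proportional to $e^{-\lambda_0(i-u)^2/2}$ on $\mathbb Z$, for some $u\in\mathbb R$. In either family, the mean determines the law.

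The last case also shows that, for fixed $\lambda$ and large $x$, $G_\lambda(x)$ approaches $\lambda$ times the variance of the discrete Gaussian with mean $x$. This quantity has period one in $x$. In terms of the parameter $u$, it equals

$$
1+\lambda^{-1}(\ln\Theta)''(u),\qquad\Theta(u)=\sum_{i\in\mathbb Z}e^{-\lambda(i-u)^2/2}.
$$

The periodic function $\Theta$ is not constant, since its Fourier coefficients are all positive. Hence $(\ln\Theta)''$ takes both signs. ∎

### D.2 Proof of Theorem 2(a)–(c)

**Sequences of amplitudes.** First let $s$ converge to a limit in $[0,1]$. The vectors $U_V$ and $\tilde U_V$ are bounded and agree outside a rare event, and $M$ and $N$ are polynomial in $D$. We may therefore compute moments with the mixture $\sum_kp_k\mathcal P_k$, at an exponentially small error.

Lemmas 9 and 10 give $\mathbb E_{\mathcal P}A_V^{-1}=A^{-1}+o(1)$. For independent $k,k'\sim p$, formula (23) gives

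$$
M\operatorname{Cov}_p(\bar U_k)=\tfrac M2\,\mathbb E\,(\bar U_k-\bar U_{k'})(\bar U_k-\bar U_{k'})^{\mathsf T}=\omega\lambda\operatorname{Var}_p(k)\,\big(\hat n\hat n^{\mathsf T}+o(1)\big).
$$

If $s\to1$, then (24) implies (29), because the binomial coefficient contributes $\ln(1+1/k)+O(1/N)$ and $1/N=o(\lambda)$. Lemma 12 yields $\lambda\operatorname{Var}_p(k)=G_\lambda(\bar k)+o(1)$.

If $\lim s<1$, then $\operatorname{Var}_p(k)=0$ and $\bar k\le e^{-cD}$. In this case $G_\lambda(\bar k)=o(1)$, because $G_\lambda(x)\le\lambda x$. To see the last bound, note that under (3) the function $(k+1)p_{k+1}/p_k$ is decreasing and has mean $x$. Its covariance with $k$ is non-positive, so $\mathbb E\,k(k-1)\le x^2$.

In both cases, (9), (22) and the law of total covariance give

$$
\operatorname{Cov}(f)=\operatorname{Cov}_{\rm NNGP}+\kappa\omega\,G_\lambda(\bar k)\,\hat n\hat n^{\mathsf T}+o\big(\kappa(1+G_\lambda(\bar k))\big). \tag{30}
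$$

Next, $\partial_sY=U_c/\omega$, and Lemma 5 gives $\sqrt{\varrho_*}\,U_c\cdot\hat n=b_*+o(1)$. The set $\mathcal U$ does not depend on $s$. For $s\to1$, the envelope theorem and (23) thus give

$$
\partial_sr_k=-M\,\partial_sY\cdot(\bar U_{k+1}-\bar U_k)=(2J_*+o(1))\,D. \tag{31}
$$

Likewise, for any limit of $s$ in $[0,1]$,

$$
\partial_s\bar k=-M\operatorname{Cov}_{\mathcal P}(k,\partial_sY\cdot U_V)=(2J_*+o(1))\,D\operatorname{Var}_{\mathcal P}(k)+O(e^{-cD}).
$$

An integer-valued variable with mean $\bar k$ has variance at least $\{\bar k\}(1-\{\bar k\})$. Consequently,

$$
\bar k\le L,\qquad\partial_s\bar k\ge J_*D\,\{\bar k\}(1-\{\bar k\})-1. \tag{32}
$$

**Part (a).** We claim that for some $\delta_0>0$ and all large $D$, both (4) and (32) hold for all inputs in $\Omega_D$ and all $s\in[0,1+\delta_0]$. Otherwise there would be counterexamples with $D_i\to\infty$ and $s_i\le1+1/i$. Along a subsequence $s_i$ converges, which contradicts (30) or (32). The formula for $\operatorname{Cov}_{\rm NNGP}$ follows from (9) and Lemma 5(c).

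**Part (b).** The posterior depends smoothly on $s$. The claim on $[0,1-\delta]$ follows from the case $\lim s<1$ by the same subsequence argument.

At $s=1$, formulas (21), (25) and (10), together with $\min\Psi=0$ on both wells, give $|F_\sigma|\le C\theta D$ outside a rare event, for every $\theta$. Hence $|r_0(1)|\le\xi_DD$ for a deterministic sequence $\xi_D\to0$.

Take any sequence $\delta_D\to0$ with

$$
\delta_D\gg\xi_D+D^{-1}\ln N+1/L. \tag{33}
$$

Our estimates hold for every sequence $s\to1$, so they hold uniformly on $[1,1+\delta_D]$ with a common $k_{\max}$. Integrating (31) and summing (29) gives

$$
r_k(1+\delta_D)=(2J_*+o(1))\,D\delta_D-(1+o(1))\,\lambda k .
$$

The mode is therefore $(1+o(1))\,2J_*D\delta_D/\lambda=(1+o(1))\,\delta_DL/(\omega\varrho_*)$. By Lemma 12 and (33), the same is true of $\bar k$.

If (b) failed for arbitrarily small fixed values of $\delta$, we could choose for each of them a failing dimension so large that the resulting sequence satisfies (33). This is a contradiction.

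**Part (c).** By Lemma 3, $G_\lambda(\bar k)>\theta$ implies $\{\bar k\}(1-\{\bar k\})>\theta/(2\lambda)$. The latter condition selects one open subinterval of each unit cell. Since $D/\lambda\to\infty$, on these subintervals (32) gives

$$
\partial_s\bar k\ge\tfrac12J_*D\,\{\bar k\}(1-\{\bar k\})>0 .
$$

Each subinterval is thus traversed at most once, within a range of $s$ of length $O(D^{-1}\ln\lambda)$. At most $L+1$ cells are visited, and $L/D$ is of order $1/\lambda$. ∎

## E Tree-level approximation

We finally prove Theorem 2(d). Fix $s=1+\delta$ with $\delta$ small, and substitute $u=\sqrt{M/\kappa}\,U$ in (1). The saddle point $\hat U$ maximizes

$$
\mathcal T(U)=U\cdot Y-\tfrac12|U|^2-\tfrac NM\ln\mathcal Z(U),
$$

which is strongly concave with constant one. Let $q\propto e^{D(\hat U\cdot\varphi)^2/2}\mu$ be the tilted law of a single neuron. Then

$$
\Phi_{\rm TL}(\hat n)/\kappa=1-\hat n^{\mathsf T}(\mathbb I+\Sigma)^{-1}\hat n,\qquad \Sigma=\frac NL\Big[\mathbb E_q\varphi\varphi^{\mathsf T}+D\operatorname{Cov}_q\big((\hat U\cdot\varphi)\varphi\big)\Big].
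$$

**Location of the saddle point.** Jensen's inequality gives

$$
\mathcal T(U)\le\mathcal E_0/M-\tfrac12|U-A^{-1}Y|^2. \tag{34}
$$

Lemma 7 with $\alpha=1-2\delta$ gives $\max\mathcal T\ge\mathcal E_0/M-C\delta^2-o(1)$. Hence $|\hat U-U_c|\le C\delta+o(1)$. By Lemma 6(b), $q$ has mass at most $e^{-cD}$ outside the wells. Moreover, $\mathcal T(\hat U)\ge0$ forces $\ln\mathcal Z(\hat U)\le CM/N\to0$, so $q\ge(1-o(1))\mu$.

**Mass of the specialized wells.** Put $q_1=q(S_1\cup-S_1)$. We claim that $Nq_1\ge cL$, with $c$ depending on $\delta$. Suppose instead that $Nq_1=o(L)$ along a subsequence.

Define $\mathcal T_0$ by replacing $\mathcal Z$ with $\mathcal Z_0$. At $\hat U$, the gradients of $\mathcal T$ and $\mathcal T_0$ differ by $O(Nq(S_0^c)/L)=o(1)$. By strong concavity, $\hat U$ is within $o(1)$ of the maximizer of $\mathcal T_0$. On bounded sets, (34) holds for $\mathcal T_0$ up to $o(1)$, and Lemma 7 gives $\mathcal T_0(A^{-1}Y)\ge\mathcal E_0/M-o(1)$. Thus $\hat U=sU_c+o(1)$. Integrating (10) near $\tau_*$ then gives

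$$
\ln\mathcal Z(\hat U)\ge D\big[(s^2-1)J_*-o(1)\big],
$$

which contradicts $\ln\mathcal Z(\hat U)\to0$.

**The Hessian.** Let $d$ be the mean of $(\hat U\cdot\varphi)\varphi$ under $q$ conditioned on $S_1\cup-S_1$, minus its mean conditioned on $S_0$. Then $|d|\le C$. Given $\theta$, Lemma 6(c) shows that for small enough $\delta$,

$$
\big|\Pi d-b_*\sqrt{\varrho_*}\,\hat n\big|\le\theta .
$$

The covariance under $q$ dominates $q(S_0)\,q_1\,dd^{\mathsf T}$. Therefore

$$
\mathbb I+\Sigma\succeq\tfrac12A+cD\,dd^{\mathsf T}.
$$

Let $a$ satisfy $a^{\mathsf T}(\mathbb I+\Sigma)a\le1$. Then $|a|\le1$ and $a\cdot d=o(1)$. Lemma 5(c) also gives $|(\mathbb I-\Pi)a|=o(1)$. It follows that $|a\cdot\hat n|\le C\theta+o(1)$. The supremum of $(a\cdot\hat n)^2$ over these vectors equals $\hat n^{\mathsf T}(\mathbb I+\Sigma)^{-1}\hat n$, which is therefore at most $C\theta^2+o(1)$. Decreasing $\theta$ proves Theorem 2(d). ∎
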